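# Worst-case time of globally near-optimal safe learning with gated recurrent units: single, double and triple exponentials in the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive controller that learns the last layer of a recurrent neural network should stay safe and should eventually plan almost as well as one that knows that layer. We ask how long this takes in the worst case. We consider a known gated recurrent unit with a scalar input, weight rows bounded in 1-norm by a large constant, and a known safe terminal set. The last layer is unknown and bounded in 1-norm, and the accuracy, noise level and confidence are fixed. The optimal exploration time then depends on the prediction horizon $H$ in three ways. It is *(i)* exponential for every constant width of at least three, *(ii)* doubly exponential in a power of $H$ for polynomial widths of at least $H$, and *(iii)* triply exponential for sufficiently large doubly exponential widths. The lower bounds hold for all controllers, on plants for which every input sequence is in fact safe. The upper bounds come from an algorithm that extends local measurements by analytic continuation, without assuming stability or connectedness. For networks that contract in the maximum norm at a fixed rate, this algorithm needs only polynomially many exploration steps.

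## 1 Introduction

Recurrent neural networks (RNNs) are common prediction models in model predictive control (MPC). Their linear last layer can be adapted online by recursive regression, which also provides error bounds. Boca de Giuli et al. (2026) use this to design a controller that alternates between exploration and goal-reaching. They state that it is safe, that each exploration phase ends, and that its plans are then nearly as good as the best plan that satisfies the true constraints with a small margin. Their proof counts exploration steps through the information capacity of a linear model, a count that is polynomial in the network width and the horizon.

This guarantee is global: the competing plan may be far from anything the controller can certify. The purpose of this paper is to determine what such a guarantee costs. We show that it can be achieved for gated recurrent units (GRUs), but that no controller achieves it in polynomial time in general.

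### 1.1 Related work

Safe last-layer learning was studied by Lew et al. (2022). Finite exploration with near-optimal performance is proved by Prajapat et al. (2025) and Vignola et al. (2026), who compare only with policies connected to those already known to be safe. Prajapat et al. also give a lower bound, by reduction to Gaussian process bandits. The benchmark of Boca de Giuli et al. (2026) has no connectedness restriction.

Safe learning can be impossible when the safe experiments carry too little information (Sridharan and Yoo, 2024; Saligrama, 2026). Saligrama measures the information collected before the first irreversible action, and our statistical argument is an instance of this principle. Our contribution to the lower bound is to construct networks in which that information arrives extremely slowly. In problems without safety constraints, Tsiamis and Pappas (2021) show that linear system identification can take time exponential in the dimension. Grohs and Trödler (2026) prove limitations on learning tanh networks in finite precision.

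Our upper bounds use classical tools. The conditioning of analytic continuation is analysed by Demanet and Townsend (2019) and Trefethen (2020). Growth estimates from counts of sign changes or zeros appear in Robertson (1939) and Roytwarf and Yomdin (1997). Karpinski and Macintyre (1997) applied the zero bounds of Khovanskii (1991) to sigmoidal networks. Sontag (2002) shows that finitely many experiments suffice to identify analytically parametrised systems.

### 1.2 Main contribution

Let $T^\star(n,H)$ be the smallest number of exploration steps that can be guaranteed on every GRU with at most $n$ states, under the assumptions of Section 2. For large $H$ we prove the following bounds.

| Width | Lower bound | Upper bound |
|---|---|---|
| constant $n\ge3$ | $2^{\Omega(H)}$ | $2^{O_n(H)}$ |
| $H\le n\le \mathrm{poly}(H)$ | $2^{2^{\Omega(H)}}$ | $2^{2^{O(n^2H^2)}}$ |
| $n=2^{2^{H}}$ | $2^{2^{2^{\Omega(H)}}}$ | $2^{2^{2^{O(H)}}}$ |

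They rest on two contributions.

1. *Lower bounds for all controllers.* We construct GRUs in which the output is almost zero until the controller makes an irreversible decision. The bounds apply to the first exploration phase. They also apply to the closed-loop cost of controllers that are only required to be safe.
2. *Global near-optimality by analytic continuation.* We bound a network output over all plans by its size near one plan. This gives a safe algorithm with finitely many exploration steps in total.

The number of exponentials is determined in all three regimes. A polynomial gap remains in the top exponent of the second. We know of no earlier bounds that determine this growth in any of the regimes.

### 1.3 Paper outline

Section 2 states the problem. Section 3 constructs the hard networks. Section 4 presents the algorithm and the main theorems. Section 5 examines a three-state example, and Section 6 concludes. The proofs are in the Appendix.

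### 1.4 Notation

We write $\circ$ for the element-wise product, $\mathcal B_r$ for the closed Euclidean ball of radius $r$, and $\ominus$ for the Pontryagin difference. Also, $\|x\|_A^2=x^\top Ax$. Iterated exponentials are $\exp_1(t)=2^t$ and $\exp_{j+1}(t)=2^{\exp_j(t)}$, whereas $\exp$ and $\log$ are natural. A superscript $+$ on a state variable denotes its next value. The constant $C$ may change from line to line and depends only on the quantities fixed in (2). The constant $C_n$ may also depend on $n$.

## 2 Problem statement

Consider the system
$$x_{k+1}=\phi(x_k,u_k),\qquad y_k=\theta^{\star\top}x_k,\qquad \tilde y_k=y_k+e_k,$$
with state $x_k\in\mathbb R^n$, input $u_k\in[0,1]$ and conditionally $\sigma$-subGaussian noise $e_k$. The state is accessible, $\theta^\star$ is unknown, and $\phi$ is the known GRU
$$
\begin{aligned}
\phi(x,u)&=z\circ x+(1-z)\circ\tanh\big(W_ru+U_r(f\circ x)+b_r\big),\\
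z&=\varsigma(W_zu+U_zx+b_z),\qquad f=\varsigma(W_fu+U_fx+b_f),
\end{aligned}\tag{1}
$$
where $\varsigma(a)=(1+\tanh(a/2))/2$. The cube $[-1,1]^n$ is invariant. The output must stay in a closed interval $\mathcal Y$, and the hidden state is unconstrained. Throughout, we fix
$$W\ge W_0,\quad B\ge3,\quad L>0,\quad \sigma>0,\quad \epsilon\in(0,1/200],\quad\delta\in(0,1/4],\tag{2}$$
where $W_0$ is an absolute constant.

**Assumption 1.** Every row of $[W_r\ U_r]$, $[W_z\ U_z]$ and $[W_f\ U_f]$ has 1-norm at most $W$. The biases are arbitrary.

**Assumption 2.** The vector $\theta^\star$ lies in a known ellipsoid $\Theta_0\subseteq\{\theta:\|\theta\|_1\le B\}$.

**Assumption 3.** A closed set $\mathbb X$ and a law $u_f:\mathbb X\to[2\epsilon,1-2\epsilon]$ are known such that $\theta^\top x\in\mathcal Y$ and $\phi(x,u_f(x))\in\mathbb X\ominus\mathcal B_{2\epsilon}$ for all $x\in\mathbb X$ and $\theta\in\Theta_0$. Moreover, $x_1\in\mathbb X\cap[-1,1]^n$.

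**Assumption 4.** The known stage costs $\mathcal L_k(y)$ are $L$-Lipschitz.

This is the setting of Boca de Giuli et al. (2026), with a fixed terminal set and explicit norm bounds.

A *plan* is a vector $\mathbf u\in[0,1]^H$. Let $\Phi_h(x,\mathbf u)$ be the state it reaches from $x$ in $h$ steps, and let
$$J_k(x,\theta,\mathbf u)=\sum_{h=0}^{H-1}\mathcal L_{k+h}\big(\theta^\top\Phi_h(x,\mathbf u)\big).$$
A plan is *feasible* if $\theta^{\star\top}\Phi_h\in\mathcal Y$ for $0\le h<H$ and $\Phi_H\in\mathbb X$. The plans with output margin $r$ under a parameter $\theta$ form the set
$$\mathcal U^{r}(x,\theta)=\big\{\mathbf u\in[2\epsilon,1-2\epsilon]^H:\ \theta^\top\Phi_h\in\mathcal Y\ominus\mathcal B_r\ \text{ for }0\le h<H,\ \ \Phi_H\in\mathbb X\ominus\mathcal B_{2\epsilon}\big\}.$$

A controller is any causal, possibly randomised, rule. It labels each step as *exploration* or *goal-reaching*. In a goal-reaching step it returns a plan and applies the first input of that plan.

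**Definition 1.** A controller has *budget* $T$ if, for every $\theta^\star\in\Theta_0$ and every admissible noise, the following hold together with probability at least $1-\delta$:

1. safety: $y_k\in\mathcal Y$ for all $k$;
2. near-optimality: every returned plan $\mathbf u$ is feasible and satisfies
$$J_k(x_k,\theta^\star,\mathbf u)\le\inf_{\mathbf u'\in\mathcal U^{2\epsilon}(x_k,\theta^\star)}J_k(x_k,\theta^\star,\mathbf u')+2L\epsilon H;\tag{3}$$
3. finite exploration: at most $T$ steps are labelled as exploration.

We denote by $T^\star(n,H)$ the least $T$ such that every instance with horizon $H$ and at most $n$ states that satisfies Assumptions 1–4 has a controller with budget $T$. We have two objectives:

- Objective 1: bounding $T^\star(n,H)$ from below;
- Objective 2: designing a controller whose budget has the same number of exponentials.

## 3 Lower bounds via latching networks

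This section addresses Objective 1. Section 3.1 reduces it to the construction of a signal that is tiny in one operating region and large in another. Section 3.2 provides such signals.

### 3.1 Latching networks

We use GRUs with constant gates $z\equiv\lambda$ and $f\equiv1/2$, and abbreviate $s^+=\lambda s+(1-\lambda)g$ by $s\Leftarrow g$. Three of the neurons are
$$
\begin{aligned}
\ell&\Leftarrow\tanh\big(K(\ell-2\Delta+10u+\tfrac14)\big),\qquad \Delta=p-q,\\
p&\Leftarrow\tanh\big(K(\ell-1)+4\zeta\big),\qquad q\Leftarrow\tanh\big(K(\ell-1)\big),
\end{aligned}\tag{4}
$$
with initial values $\ell_1=-1$ and $p_1=q_1=0$. The other neurons start in $[-1,1]$. The signal $\zeta$ is an affine function of the state whose coefficients, including the constant term, have absolute sum at most $V$. We choose $V$, then $K$, then $W_0$ as sufficiently large absolute constants, and take $0<\lambda\le K^{-2}$.

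The neuron $\ell$ is a latch, in the sense of Bengio et al. (1994). We call it *on* if $1-3K^{-2}\le\ell\le1$. Once $\ell$ exceeds $1/2$, no input can switch it off before $\Delta$ exceeds $1/4$.

**Definition 2.** Such a network is *$(D,\eta)$-latching* if it satisfies Assumption 1 with $W=W_0$ and every trajectory from $x_1$ has the following properties:

- (P1) $\zeta_k\ge-\eta$ for all $k$;
- (P2) $\zeta_k\le\eta$ if $\ell_j\le1/2$ for all $j<k$;
- (P3) $\zeta_k\ge1/2$ if the latch is on at times $k-D,\dots,k-1$.

Let $\theta^+$ and $\theta^-$ be the last layers with outputs $\Delta$ and $-\Delta$. Let $\Theta_0$ be the centred ellipsoid with semi-axis $\theta^+$ and all other semi-axes of length $\epsilon/(4\sqrt n)$. We complete the instance with
$$\mathcal Y=[-3,\tfrac14],\quad\mathcal L_k(y)=Ly,\quad u_f\equiv0.01,\quad \mathbb X=\{x\in[-2,2]^n:\ell\le-0.9,\ |\Delta|\le0.1\}.\tag{5}$$
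Triggering the latch is profitable under $\theta^-$ and leads to a violation under $\theta^+$.

**Lemma 1.** Consider a $(D,\eta)$-latching network with $\eta\le1/100$ and $D+2\le H/2$, and let $T=\lfloor(\sigma/(32\eta))^2\rfloor$. The instance (5) satisfies Assumptions 1–4. If $\theta^\star=\theta^-$ and the noise is i.i.d. $\mathcal N(0,\sigma^2)$, then:

1. every input sequence is safe, and the constant input $1/2$ gives $y_k\le-3/4$ for all $k>H/2$;
2. every controller that meets the safety requirement of Definition 1 has $|y_k|\le4\eta$ for all $k\le T$, with probability at least $5/8$;
3. every controller that meets its safety and near-optimality requirements labels all of the first $T$ steps as exploration, with probability at least $3/8$.

Since $3/8>\delta$, every budget is at least $T$. Part 2 shows that dropping the labels does not help: the closed loop still loses a constant cost per step up to time $T$.

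### 3.2 Flat signals

The first construction amplifies a small offset for $a$ steps and passes it through $d$ stages, each of which squares small values.

**Lemma 2.** For all integers $a\ge2$ and $d\ge0$, there is an $(a+d,\,2^{-(a-1)2^d})$-latching network with $5+2d$ states. Three states suffice if $d=0$. All its biases are bounded by an absolute constant.

The second construction uses $d$ stages to steepen a sigmoid by a factor $2^d$. It then combines many translates so that their tails cancel.

**Lemma 3.** For every sufficiently large integer $d$, there is a $\big(d+1,\,\exp(-\exp(2^d/13))\big)$-latching network with at most $\exp_2(d)$ states.

## 4 Safe active learning via analytic continuation

This section addresses Objective 2. Section 4.1 shows that high accuracy near one plan implies moderate accuracy on all plans. Section 4.2 turns this into an algorithm, and Section 4.3 states the guarantees.

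### 4.1 Propagation of accuracy

Call an integer $\Gamma\ge1$ a *sensitivity bound* if the following holds for all $x\in[-1,1]^n$, $\mathbf u\in[0,1]^H$ and $\mathbf u'\in\mathbb C^H$ with $\|\mathbf u'-\mathbf u\|_\infty\le1/\Gamma$. Every argument of $\tanh$ in the evaluation of $\Phi_H(x,\mathbf u')$ has imaginary part in $[-\pi/4,\pi/4]$, and
$$\|\Phi_h(x,\mathbf u')-\Phi_h(x,\mathbf u)\|_\infty\le\Gamma\|\mathbf u'-\mathbf u\|_\infty,\qquad h\le H.$$
Call the network *$\chi$-contractive*, for $\chi<1$, if each map $\phi(\cdot,u)$ is $\chi$-Lipschitz on $[-1,1]^n$ in the maximum norm.

**Lemma 4.** Under Assumption 1, $\Gamma_0^H$ is a sensitivity bound, where $\Gamma_0=\lceil2(1+W)^2\rceil$. A $\chi$-contractive network also has a sensitivity bound that depends only on $W$ and $\chi$.

Let $\mathcal Q(\bar{\mathbf u})=\{\mathbf u\in\mathbb R^H:\|\mathbf u-\bar{\mathbf u}\|_\infty\le\rho\}$.

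**Lemma 5.** Let Assumption 1 hold, let $\Gamma$ be a sensitivity bound, and let $0<\rho\le1/(4\Gamma)$. Suppose that $x\in[-1,1]^n$, $\|v\|_1\le1$ and $\mathcal Q(\bar{\mathbf u})\subseteq[0,1]^H$. Define
$$m=\max_{\mathbf u\in\mathcal Q(\bar{\mathbf u}),\,h<H}|v^\top\Phi_h(x,\mathbf u)|,\qquad M=\max_{\mathbf u\in[0,1]^H,\,h<H}|v^\top\Phi_h(x,\mathbf u)|.$$
Then

- (a) $M\le2m^{1/E}$, where $E=3\cdot16^{\Gamma}\log_2(1/\rho)$.

If $\Gamma=\Gamma_0^H$, then also

- (b) $M\le\rho^{-P}m$, where $P=2^{Cn^2H^2}$;
- (c) $M\le C_n^H\rho^{-C_n}m^{1/C_n}$.

Part (c) uses the fact that the same weights act at every time step.

From now on, set $\rho=\epsilon/(B\Gamma\sqrt n)$. Choose $\epsilon'\in(0,1]$ so that, by Lemma 5, $m\le\epsilon'$ implies $M\le\epsilon/(4B)$. With $\Gamma=\Gamma_0^H$ we have $\log(1/\rho)\le C(H+\log n)$, so we can arrange
$$\log(1/\epsilon')\le\min\big\{\exp_2(CH)\log(2n),\ \ 2^{Cn^2H^2},\ \ C_nH\big\}.\tag{6}$$

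### 4.2 Algorithm description

The algorithm keeps a backup plan $\bar{\mathbf u}$ and explores only within $\mathcal Q(\bar{\mathbf u})$. It applies the Bayesian last-layer update to one selected measurement per experiment. Given the regression statistics $(\Lambda,Q)$, define
$$\bar\theta=\Lambda^{-1}Q,\qquad\beta=B+\sigma\sqrt{2\log(1/\delta)+\log\det\Lambda},\qquad w(x)=\beta\|x\|_{\Lambda^{-1}}.$$

**Algorithm 1.** Set $\Lambda=I$ and $Q=0$, and let $\bar{\mathbf u}$ be the plan generated by $u_f$ from $x_1$. At each decision time $k$, do one of the following.

*Exploration.* If $w(\Phi_h(x_k,\mathbf u))>\epsilon'$ for some $\mathbf u\in\mathcal Q(\bar{\mathbf u})$ and $0\le h<H$:

1. Apply all $H$ inputs of $\mathbf u$.
2. Update $\Lambda\leftarrow\Lambda+x_{k+h}x_{k+h}^\top$ and $Q\leftarrow Q+x_{k+h}\tilde y_{k+h}$.
3. Let $\bar{\mathbf u}$ be the plan generated by $u_f$ from $x_{k+H}$.

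*Goal-reaching.* Otherwise:

4. Pick $\hat\theta\in\Theta_0$ minimising $\|\hat\theta-\bar\theta\|_\Lambda$.
5. Return a minimiser $\mathbf u$ of $J_k(x_k,\hat\theta,\cdot)$ over $\mathcal U^{3\epsilon/2}(x_k,\hat\theta)$. If this set is empty, return $\mathbf u=\bar{\mathbf u}$.
6. Apply the first input of $\mathbf u$. Let $\bar{\mathbf u}$ consist of the remaining inputs followed by $u_f(\Phi_H(x_k,\mathbf u))$.

### 4.3 Theoretical guarantees

**Theorem 1.** Let Assumptions 1–4 hold, with the constants in (2). Then Algorithm 1 has budget $CH(n/\epsilon')^3$, with $\epsilon'$ as in (6). For a $\chi$-contractive network, the second sensitivity bound of Lemma 4 gives budget $H(2n)^{C'}$, where $C'$ depends only on $\chi$ and (2).

Together with Section 3, this gives the main result.

**Theorem 2.** Fix the constants in (2). There is $H_0$ such that the following hold for all $H\ge H_0$.

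1. *Constant width.* If $n\ge3$, then
$$2^{H/4}\le T^\star(n,H)\le2^{C_nH}.$$
The lower bound improves to $2^{2^dH/4}$ for every integer $0\le d\le H/8$ with $5+2d\le n$.
2. *Polynomial width.* If $n\ge H$, then
$$\exp_2(H/8)\le T^\star(n,H)\le\exp_2(Cn^2H^2).$$
3. *Large width.* If $\exp_2(H/2)\le n\le\exp_3(H)$, then
$$\exp_3(H/3)\le T^\star(n,H)\le\exp_3(CH).$$

Our proof gives no explicit value for $C_n$. Part 1 shows that it must grow at least exponentially in $n$. All bounds count time steps, not the computation needed to solve the nonconvex planning problems.

## 5 Case study

The smallest hard instance is the three-state network (4) with
$$\zeta=p-q+2^{-\lfloor H/4\rfloor},\qquad\lambda=K^{-2},$$
and the data (5). Here $\eta=2^{1-\lfloor H/4\rfloor}$. It needs at least $2^{H/4}$ exploration steps for large $H$, whereas the counting argument for Theorem 1(3) of Boca de Giuli et al. (2026) would give polynomially many. We now locate the discrepancy.

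That proof uses the following implication: if the uncertainty is below $\epsilon$ along all pessimistic plans, then every $2\epsilon$-optimistic plan is pessimistic. Here a plan is pessimistic if the confidence bounds certify it, and optimistic if they do not rule it out.

Write $\Theta_0=\{\theta:\|\theta\|_{\Lambda_0}^2\le C_0\}$. Their prior uncertainty is
$$w_0(x)=\big(\sigma\sqrt{2\log(1/\delta)}+\sqrt{C_0}\big)\|x\|_{\Lambda_0^{-1}}.$$
Scaling $\Lambda_0$ and $C_0$ by a common large factor leaves $\Theta_0$ unchanged and gives
$$|\Delta|\le w_0(x)\le1.1\,(|\Delta|+\epsilon/2)\qquad\text{on }[-2,2]^3.$$
In particular, these bounds certify $\mathbb X$, as their terminal assumption requires.

A pessimistic plan from $x_1$ is feasible for $\theta^+$ and can be continued safely for ever. By Appendix A.1 it never triggers the latch, so $|\Delta|\le4\eta$ along it. Hence $w_0<\epsilon$ along every pessimistic plan when $H$ is large. However, the plan $(\frac12,\dots,\frac12,0.01,0.01)$ is $2\epsilon$-optimistic and is not pessimistic.

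The implication therefore fails. Its proof selects an optimistic plan outside, but arbitrarily close to, the pessimistic set. This needs a connectedness hypothesis such as that of Prajapat et al. (2025). The example rules out the polynomial count. It does not show that their algorithm explores for ever, and it does not affect their safety guarantee.

## 6 Conclusion

Under Assumptions 1–4, a controller can safely learn the last layer of a GRU well enough to compete with every plan that has a margin. In the worst case, the time required is a single, double or triple exponential in the horizon, according to the width. A polynomial guarantee therefore needs a further hypothesis, and contraction in the maximum norm is sufficient. The top exponent for polynomial width and the growth of $C_n$ remain open.

## A Appendix

### A.1 Proof of Lemma 1

For $K$ large, the dynamics (4) have the following properties.

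- (F1) For $x\in[-1,1]^n$, the latch is on at the next step if $u=1/2$, or if $\ell>1/2$ and $\Delta\le1/4$. In both cases its argument is at least $K/4$, so $1-\ell^+\le2\lambda+2e^{-K/2}\le3K^{-2}$.
- (F2) For $x\in[-2,2]^n$ and $u=0.01$, we have $\ell^+\le-0.95$ if $\ell\le1$ and $\Delta\ge3/4$, or if $x\in\mathbb X$. In both cases the argument is at most $-0.15K$.
- (F3) For $x\in[-2,2]^n$ with $\ell\le-0.9$, we have $|\Delta^+|\le0.05$. Indeed, the arguments of $p$ and $q$ are at most $-1.9K+8V$.
- (F4) If the latch is on and $\zeta\ge0$, then $\Delta^+\ge\lambda\Delta+0.99\tanh(4\zeta)$. Indeed, $c=K(\ell-1)\in[-3/K,0]$, and for $t\ge0$,
$$\tanh(c+t)-\tanh c=\frac{(1-\tanh^2c)\tanh t}{1+\tanh c\,\tanh t}\ge(1-9K^{-2})\tanh t.$$
In particular, along trajectories, $\zeta\ge1/2$ then gives $\Delta^+\ge3/4$.
- (F5) $\Delta^+$ is a convex combination of $\Delta$ and a number between $0$ and $4\zeta$.

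*Assumptions.* On $\Theta_0$ we have $\|\theta\|_1\le2+\epsilon/4$, and $|\theta^\top x|\le|\Delta|+\epsilon/2$ for $x\in[-2,2]^n$. Thus $\mathbb X$ is safe. From $\mathbb X$, the input $0.01$ gives $\|x^+\|_\infty\le1+\lambda$, $\ell^+\le-0.95$ and $|\Delta^+|\le0.05$. Since $2\epsilon\le0.01$, these inequalities imply $x^+\in\mathbb X\ominus\mathcal B_{2\epsilon}$. The remaining requirements are immediate.

*Trajectories.* Let $\tau=\inf\{k:\ell_k>1/2\}$. By (P1), (P2) and (F5),
$$\Delta_k\ge-4\eta\ \text{ for all }k,\qquad|\Delta_k|\le4\eta\ \text{ for }k\le\tau.\tag{7}$$
Under $\theta^-$, every output therefore lies in $[-2,4\eta]\subseteq\mathcal Y\ominus\mathcal B_{2\epsilon}$. With (F1), (P3) and (F4), this proves part 1.

Under $\theta^+$, a finite $\tau$ forces a violation. Otherwise $\Delta_k\le1/4$ for all $k$, so the latch stays on after $\tau$ by (F1). Then (P3) and (F4) give $\Delta_{\tau+D+2}\ge3/4$, a contradiction.

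*Plans.* From any reachable state, consider the plan $(\frac12,\dots,\frac12,0.01,0.01)$. The latch is on for $1\le h\le H-2$, so $\Delta\ge3/4$ for $D+2\le h\le H-1$. By (F2), $\ell\le-0.95$ at $h=H-1$ and at $h=H$. By (F3), $|\Delta|\le0.05$ at $h=H$. The plan thus belongs to $\mathcal U^{2\epsilon}(x,\theta^-)$, and its cost under $\theta^-$ is at most
$$L\big(-\tfrac38H+2\eta H\big)\le-0.355\,LH.$$
Every plan feasible for $\theta^+$ has cost at least $-LH/4$ under $\theta^-$. No such plan satisfies (3) for $\theta^-$.

*Information.* Stop the record of observations and decisions at a stopping time $S\le\min\{\tau,T\}$. By (7), the conditional means of each observation under $\theta^\pm$ differ by at most $8\eta$. The chain rule bounds the Kullback–Leibler divergence between the stopped laws $\mathbb P^\pm$ by $32\eta^2T/\sigma^2$. By Pinsker's inequality, their total variation distance is at most $4\eta\sqrt T/\sigma\le1/8$.

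For part 2, take $S=\min\{\tau,T\}$. Safety gives $\mathbb P^+(\tau\le T)\le\delta$, so $\mathbb P^-(\tau\le T)\le3/8$. Now apply (7).

For part 3, let $\tau'$ be the first goal-reaching time and take $S=\min\{\tau,\tau',T\}$. Let $\mathcal E$ be the event $\min\{\tau,\tau'\}\le T$. Let $\mathcal E^-\subseteq\mathcal E$ be the event that, in addition, $\tau'<\tau$ and the returned plan is feasible for $\theta^+$. On $\mathcal E^-$ the controller fails under $\theta^-$, and on $\mathcal E\setminus\mathcal E^-$ it fails under $\theta^+$. Both events are determined by the stopped record. Hence
$$\mathbb P^-(\mathcal E)\le\mathbb P^-(\mathcal E^-)+\mathbb P^+(\mathcal E\setminus\mathcal E^-)+\tfrac18\le2\delta+\tfrac18\le\tfrac58.\qquad\square$$

### A.2 Proof of Lemma 2

Suppose that $g=v_0+\sum_iv_i\tanh a_i$, where each $a_i$ is affine in the state. Introduce one neuron $x^{(i)}\Leftarrow\tanh a_i$ per term. Then the affine function $s=v_0+\sum_iv_ix^{(i)}$ obeys $s\Leftarrow g$. We use this convention here and in A.3.

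*Amplifier.* Add a second pair $(p',q')$ as in (4), starting at zero and driven by $s_0=\Delta'+2^{-a}$ in place of $\zeta$, where $\Delta'=p'-q'$. By (F5), $\Delta'\ge0$ at all times.

If $\ell\le1/2$, both arguments of this pair are at most $-K/2+12$, where the slope of $\tanh$ is at most $1/8$. Hence $\Delta'^+\le\lambda\Delta'+(1-\lambda)s_0/2$. By induction, $s_0\le2^{1-a}$ up to time $\tau$.

If the latch is on, (F4) and concavity give
$$s_0^+\ge0.99\tanh(4s_0)\ge\min\{2s_0,3/4\}.$$
Since $s_0\ge2^{-a}$ always, $a$ consecutive steps with the latch on give $s_0\ge3/4$.

*Squaring.* Define
$$\psi(s)=\tanh62.5-\tfrac12\tanh(62.5+100s)-\tfrac12\tanh(62.5-100s).$$
This function is even and nondecreasing on $[0,\infty)$, with $\psi(0)=0$ and $\psi(3/4)\ge0.99$. From $|\tanh''t|\le8e^{-2|t|}$ we get $|\psi''|\le8\cdot10^4e^{-25}<1$ on $[0,1/2]$. Thus $\psi(s)\le s^2$ there.

Add $s_j\Leftarrow\psi(s_{j-1})$ for $j=1,\dots,d$. Initialise both neurons of each stage at $\tanh62.5$, so that $s_j$ starts at zero. Set $\zeta=s_d$ and $\lambda=K^{-2}$.

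All $s_j$ are nonnegative, which gives (P1). Up to time $\tau$, induction gives $s_j\le2^{-(a-1)2^j}$, which is (P2). Finally, $s_{j-1}\ge3/4$ implies $s_j^+\ge3/4$, which gives (P3) with $D=a+d$. The row norms and biases are bounded by absolute constants. If $d=0$, the two pairs coincide and can be merged. $\square$

### A.3 Proof of Lemma 3

All constants in this proof are absolute. Let
$$g(t)=\frac{2t}{1+t^2},\qquad G(t)=\exp(-e^{-t}).$$
The function $g$ is 2-Lipschitz on $\mathbb R$ and satisfies $g(\tanh t)=\tanh2t$.

*Step 1: approximation with bounded coefficients.* Let $\gamma\in\{g,G\}$, $R\ge1$ and $\kappa\in(0,1/2)$. We claim that $\gamma$ is within $\kappa$ on $[-R,R]$ of a sum
$$\hat\gamma(t)=v_0+\sum_{i\ge1}v_i\tanh(\pi(t-c_i)),\qquad\sum_{i\ge0}|v_i|\le V,\tag{8}$$
with $O\big(\log(1/\kappa)\,(R+\log(1/\kappa))\big)$ terms.

Both functions are holomorphic near the strip $|\operatorname{Im}t|\le3/4$. In that strip they have uniform limits $\gamma_\pm$ at $\pm\infty$, and $|\gamma'(t)|\le C/(1+|t|^2)$. Hence
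$$\mu(c)=\frac{\gamma(c+\mathrm i/2)-\gamma(c-\mathrm i/2)}{2\mathrm i}$$
is real on $\mathbb R$ and satisfies $|\mu(c)|\le C/(1+|c|^2)$ for $|\operatorname{Im}c|\le1/4$.

For real $t$, integrate $\pi\gamma(\xi)\coth(\pi(\xi-t))$ around long rectangles with horizontal sides $\operatorname{Im}\xi=\pm1/2$. The only pole is $\xi=t$, and $\coth(s\pm\mathrm i\pi/2)=\tanh s$. The residue theorem gives
$$\gamma(t)=\frac{\gamma_++\gamma_-}{2}+\int_{\mathbb R}\mu(c)\tanh(\pi(t-c))\,dc.$$

We discretise with Theorem 5.1 of Trefethen and Weideman (2014). It applies to an integrand that is holomorphic in $|\operatorname{Im}c|<b$, decays uniformly there, and has absolute integral at most $I$ on each horizontal line. The trapezoidal rule with spacing $1/N$ then has error at most $2I/(e^{2\pi bN}-1)$. Here $b=1/4$ and $I\le C$, because $|\tanh|\le1$ on $|\operatorname{Im}|\le\pi/4$.

The resulting coefficients $\mu(j/N)/N$ have bounded absolute sum. For nodes with $|j/N|>R+N$, the factor $\tanh$ is within $2e^{-2\pi N}$ of a constant on $[-R,R]$, and we absorb these terms into $v_0$. Taking $N=\lceil\log(C/\kappa)\rceil$ proves the claim.

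*Step 2: the network.* Let $\eta=\exp(-\exp(2^d/13))$, $\kappa=\eta^2$ and $\lambda=\min\{K^{-2},\kappa/(2V)\}$. Take $\hat g$ from (8) with $R=2$. Take $\hat G$ with $R=2^d$, and let $v_i,c_i$ be its coefficients and nodes. Add
$$s_{i,0}\Leftarrow\tanh(\ell-\tfrac34-\pi2^{-d}c_i),\qquad s_{i,j}\Leftarrow\hat g(s_{i,j-1})\quad(1\le j\le d),$$
and set $\zeta=v_0+\sum_iv_is_{i,d}$. Initialise these neurons at their steady state for $\ell=-1$, and put $\ell_k=-1$ for $k\le0$.

By (8), all row norms are bounded by an absolute constant. Expanding $\zeta$ in the individual neurons gives a coefficient sum of at most the square of the bound in (8), and we enlarge $V$ to cover it. The number of neurons is $O(d\exp(4\cdot2^d/13))$, which is at most $\exp_2(d)$ for large $d$.

*Step 3: errors.* Let $E_j$ be the supremum, over $i$, $k$ and all trajectories, of the distance between $s_{i,j}$ at time $k$ and
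$$\tanh\big(2^j(\ell_{k-j-1}-\tfrac34-\pi2^{-d}c_i)\big).$$
The leak changes each update by at most $2\lambda V\le\kappa$. Thus $E_0\le\kappa$, and $E_j\le2E_{j-1}+2\kappa$ as long as $E_{j-1}\le1$. For large $d$, induction gives $E_j\le3\cdot2^j\kappa\le1$, and so
$$\big|\zeta_k-G\big(2^d(\ell_{k-d-1}-\tfrac34)/\pi\big)\big|\le(1+3V2^d)\kappa\le\eta/2.$$
Since $G\ge0$, (P1) holds. If $\ell_{k-d-1}\le1/2$, the value of $G$ is at most $\exp(-\exp(2^d/(4\pi)))$. This is at most $\eta/2$ for large $d$, because $4\pi<13$, and (P2) follows. If the latch is on at time $k-d-1$, the value of $G$ is at least $0.9$, which gives (P3). $\square$

### A.4 Proof of Lemma 4

On $|\operatorname{Im}a|\le\pi/4$ we have $|\tanh a|\le1$ and $|\tanh'a|\le2$. Perturb a point of $[-1,1]^n\times[0,1]$ by a complex vector of maximum norm $r\le1/\Gamma_0$. The gates change by at most $Wr/2$, and $z$, $1-z$ and $f$ have entries of modulus at most one. The argument of the remaining $\tanh$ changes by at most $W(1+W/2)r\le1/4$. All arguments therefore stay in the strip, and $\phi$ changes by at most
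$$(1+3W+W^2)r\le\Gamma_0r.\tag{9}$$
Induction over the horizon proves the first claim.

By (9) and Cauchy's estimates, linearising $\phi$ gives an error of at most $2\Gamma_0^2r^2$ when $r\le1/(2\Gamma_0)$. For a $\chi$-contractive network, the state Jacobian has row sums at most $\chi$ in absolute value. Put $b=2\Gamma_0/(1-\chi)$ and $\Gamma=\lceil2\Gamma_0b^2\rceil$. If the input deviates by at most $r\le1/\Gamma$ and the state by at most $br$, the next state deviates by at most
$$\chi br+\Gamma_0r+2\Gamma_0^2b^2r^2\le br.$$
Induction proves the second claim. $\square$

### A.5 Proof of Lemma 5

Fix $\mathbf u\in[0,1]^H$ and $h<H$, and set
$$F(t)=v^\top\Phi_h\big(x,\bar{\mathbf u}+t(\mathbf u-\bar{\mathbf u})\big).$$
Let $r=1/(4\Gamma)$, and let $\Omega$ consist of the complex numbers within distance $4r$ of $[0,1]$. Then $F$ is holomorphic near $\Omega$, with $|F|\le2$ on $\Omega$ and $|F|\le m\le1$ on $[-\rho,\rho]$. We must bound $|F(1)|$. Write
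$$\mathsf M(t,s)=\tfrac12\max_{|t'-t|\le s}|F(t')|.$$

In a half-disc, the harmonic measure of the diameter is at least $\frac4\pi\arctan2-1>\frac13$ at points within half the radius of the centre. The two-constants theorem therefore gives
$$\mathsf M(0,\rho/2)\le(m/2)^{1/3}\,\mathsf M(0,\rho)^{2/3}.\tag{10}$$

**(a)** Hadamard's three-circles theorem with radii $\rho/2$, $r$ and $2r$ gives
$$\mathsf M(0,r)\le\mathsf M(0,\rho/2)^{1/\log_2(1/\rho)}.$$
With radii $r$, $2r$ and $4r$, it gives $\mathsf M(t+r,r)\le\mathsf M(t,2r)\le\mathsf M(t,r)^{1/2}$ for $t\in[0,1]$. Applying this $4\Gamma$ times and using (10) proves (a).

**(b)** *Step 1: sign changes.* A Pfaffian chain of order $\nu$ and degree $\alpha$ on $\mathbb R$ is a list of analytic functions $g_1,\dots,g_\nu$ in which each $g_j'$ is a polynomial of degree at most $\alpha$ in $(s,g_1,\dots,g_j)$. Khovanskii's theorem states that a polynomial of degree $\alpha'$ in $(s,g_1,\dots,g_\nu)$ has at most
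$$2^{\nu(\nu-1)/2}\alpha'(\alpha+\alpha')^\nu\tag{11}$$
simple zeros (Khovanskii, 1991; Gabrielov and Vorobjov, 2004, Theorem 3.1).

Parametrise a circle in $\Omega$, minus one point, by $t=t_0+R(2g_1-1+2\mathrm isg_1)$, where $g_1=1/(1+s^2)$. Go through the at most $3nH$ evaluations of $\tanh$ in order. For an argument $a+\mathrm ib$, where $|b|\le\pi/4$, append
$$X=\tanh a,\qquad Y=\tan b,\qquad Z=(1+X^2Y^2)^{-1}$$
to the chain. Then
$$\tanh(a+\mathrm ib)=Z\big(X(1+Y^2)+\mathrm iY(1-X^2)\big).$$
By (1), the real and imaginary parts of all states and arguments are polynomials of degree $O(H)$ in $s$ and the functions already listed. Moreover,
$$X'=(1-X^2)a',\qquad Y'=(1+Y^2)b',\qquad Z'=-2Z^2XY(X'Y+XY').$$
Each evaluation thus raises the degree of the chain by $O(H)$. We obtain $\nu\le9nH+1$, $\alpha=O(nH^2)$ and, for $\operatorname{Re}F$, $\alpha'=O(H)$.

Suppose that $\operatorname{Re}F$ changes sign $2N$ times around the circle. Subtracting a sufficiently small regular value leaves at least $2N-1$ simple zeros in $s$. By (11), $N\le N_0=2^{Cn^2H^2}$.

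*Step 2: doubling.* We show that
$$\mathsf M(t,2s)\le A\,\mathsf M(t,s),\qquad A=6\cdot64^{N_0},\qquad t\in[0,1],\ 0<s\le r.\tag{12}$$
The argument follows the idea of Robertson (1939). Rescale the disc of radius $4s$ about $t$ to the unit disc, and write $F(\xi)=\sum_ja_j\xi^j$. We may assume that $F$ is nonconstant. Let $\varphi_1,\dots,\varphi_{2N}$ be the angles at which $\operatorname{Re}F$ changes sign on the unit circle.

On that circle, $\pm\prod_j2\sin((\varphi-\varphi_j)/2)$ equals a Laurent polynomial
$$\Pi(\xi)=c\,\xi^{-N}\prod_{j=1}^{2N}(\xi-e^{\mathrm i\varphi_j}),\qquad|c|=1.$$
Choose the sign so that $\operatorname{Re}(F\Pi)\ge0$ on the circle. Write $F\Pi=\sum_{j\ge-N}b_j\xi^j$ and $a^*=\max_{j\le N}|a_j|$.

The coefficients of $\Pi$ have absolute sum at most $4^N$, so $|b_j|\le4^Na^*$ for $j\le0$. The Fourier coefficients of a nonnegative function are bounded by its mean, so $|b_j+\overline{b_{-j}}|\le2\operatorname{Re}b_0$. Hence $|b_j|\le3\cdot4^Na^*$ for all $j$.

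For $|\xi|\le1/2$ we have $\prod_j|\xi-e^{\mathrm i\varphi_j}|\ge4^{-N}$. It follows that
$$|F(\xi)|\le4^N\sum_{j\ge-N}|b_j|\,2^{-j-N}\le6\cdot16^Na^*.$$
Cauchy's estimates give $a^*\le4^N\max_{|\xi|\le1/4}|F|$, which proves (12).

*Step 3: propagation.* By (10) and (12), $\mathsf M(0,\rho)\le A^3m/2$. At most $\log_2(1/\rho)$ doublings enlarge the radius to $r$, and $4\Gamma$ more move the centre to $1$. Therefore
$$|F(1)|\le A^{3+\log_2(1/\rho)+4\Gamma}m.$$
Since $\Gamma=\Gamma_0^H$, this proves (b).

**(c)** We first parametrise all networks with $n$ states by a torus. Write each weight as $W\sin\omega_j$, and each entry of $x$ and $v$ as $\sin\omega_j$, with a separate angle for each. Wherever $\tanh(a+b)$ occurs, with $b$ the contribution of a bias, replace it by
$$\frac{\tanh a+\sin\omega_j}{1+\sin\omega_j\tanh a}.$$
This expression is analytic for all real arguments, takes values in $[-1,1]$, and equals $\tanh(a+b)$ when $\sin\omega_j=\tanh b$.

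The output $v^\top\Phi_h$ becomes a function $Y_h(\omega,\mathbf u)$ that is real analytic and $2\pi$-periodic in each angle. The number of angles depends only on $n$. The states remain in $[-1,1]^n$ and the one-step map is smooth on a compact set, so $Y_h$ is $C_n^{h+1}$-Lipschitz in $\omega$. For every $h\ge0$, define the real analytic function
$$S_h(\omega)=\int_{[0,1]^h}Y_h(\omega,\mathbf u)^2\,d\mathbf u.$$

We use two classical facts.

- The ring of germs of real analytic functions along a compact cube is Noetherian (Frisch, 1967).
- If $S$ is real analytic on a Euclidean space, with nonempty zero set $\mathcal Z$, then on each compact set $\operatorname{dist}(\cdot,\mathcal Z)\le c|S|^{1/c}$ for some $c\ge1$. This is Łojasiewicz's inequality (Bierstone and Milman, 1988, Section 6).

By the first fact, the ideal generated by all $S_h$ along a period cube is generated by $S_0,\dots,S_{h_0-1}$, for some $h_0=h_0(n,W)$. Put $S=S_0+\dots+S_{h_0-1}$. Its zero set $\mathcal Z$ contains the points with $v=0$. By periodicity, at every point of $\mathcal Z$ all outputs $Y_h$ vanish for all admissible inputs. The Lipschitz bound and the second fact now give, at the parameters of our network,
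$$M\le C_n^H\operatorname{dist}(\omega,\mathcal Z)\le C_n^H\,S(\omega)^{1/C_n}.$$
If $H>h_0$, part (b) with horizon $h_0$ and the same $\rho$ gives $S(\omega)\le h_0(\rho^{-C_n}m)^2$, and (c) follows. If $H\le h_0$, then (c) follows directly from (b). $\square$

### A.6 Proof of Theorem 1

Whether a measurement enters the regression is decided without using that measurement or any later one. We can therefore apply Theorem 2 of Abbasi-Yadkori et al. (2011), with the unused regressors set to zero. For predictable regressors, conditionally $\sigma$-subGaussian noise and $\|\theta^\star\|_2\le B$, it gives $\|\theta^\star-\bar\theta\|_\Lambda\le\beta$ at all times, with probability at least $1-\delta$. We work on this event.

(1) *Accuracy.* In a goal-reaching step, $\|\hat\theta-\bar\theta\|_\Lambda\le\beta$ as well. Thus $v=(\hat\theta-\theta^\star)/(2B)$ satisfies $\|v\|_1\le1$ and $|v^\top x|\le w(x)$ for all $x$. The backup inputs lie in $[2\epsilon,1-2\epsilon]$, so $\mathcal Q(\bar{\mathbf u})\subseteq[0,1]^H$. The exploration test has failed, so $m\le\epsilon'$ in Lemma 5. By the choice of $\epsilon'$,
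$$|(\hat\theta-\theta^\star)^\top\Phi_h(x_k,\mathbf u)|\le\epsilon/2\qquad\text{for all }\mathbf u\in[0,1]^H,\ h<H.\tag{13}$$
Consequently,
$$\mathcal U^{2\epsilon}(x_k,\theta^\star)\subseteq\mathcal U^{3\epsilon/2}(x_k,\hat\theta)\subseteq\mathcal U^{\epsilon}(x_k,\theta^\star).\tag{14}$$

(2) *Feasibility and safety.* Call a plan *robust* at $x$ if:

- $\theta^{\star\top}x\in\mathcal Y$ and all its inputs lie in $[2\epsilon,1-2\epsilon]$;
- $\Phi_H\in\mathbb X\ominus\mathcal B_{2\epsilon}$;
- for $1\le h<H$, either $\Phi_h\in\mathbb X\ominus\mathcal B_{2\epsilon}$ or $\theta^{\star\top}\Phi_h\in\mathcal Y\ominus\mathcal B_\epsilon$.

Changing the inputs by at most $\rho$ moves each state by at most $\epsilon/(B\sqrt n)$ in the maximum norm. It therefore moves each state by at most $\epsilon$ in the Euclidean norm, and each output by at most $\epsilon$. If $\bar{\mathbf u}$ is robust, every plan in $\mathcal Q(\bar{\mathbf u})$ is thus feasible.

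The backup plan is robust at every decision time, by induction. Plans generated by $u_f$ from $\mathbb X$ are robust, which covers the start and the end of each experiment. A plan returned in line 5 is robust by (14) or by the induction hypothesis. The shift in line 6 preserves robustness by Assumption 3. Hence all returned plans are feasible and all outputs are safe.

(3) *Near-optimality.* If $\mathcal U^{2\epsilon}(x_k,\theta^\star)$ is empty, (3) holds trivially. Otherwise, by (14), line 5 minimises over a compact set that contains it. By (13), the estimated and true costs of any plan differ by at most $L\epsilon H/2$. This gives (3).

(4) *Finite exploration.* Each experiment multiplies $\det\Lambda$ by at least $1+\epsilon'^2/\beta^2$. After $N$ experiments, $\operatorname{tr}\Lambda\le n(1+N)$. Hence $\det\Lambda\le(1+N)^n$ and $\beta^2\le Cn\log(2+N)$. Since $\beta$ is nondecreasing and $\epsilon'\le1\le\beta$, it follows that
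$$N\le C(n/\epsilon')^2\log^2(2+N),$$
so $N\le C(n/\epsilon')^3$. Each experiment lasts $H$ steps, which gives the stated budget.

For a $\chi$-contractive network, $\Gamma$ is independent of $n$ and $H$. Lemma 5(a) then allows $\log(1/\epsilon')\le C'\log(2n)$, which proves the last claim. $\square$

### A.7 Proof of Theorem 2

The upper bounds follow from Theorem 1 and the three terms in (6). For part 3 we also use $\log(2n)\le1+\exp_2(H)$.

For the first two lower bounds, take $a=\lfloor H/4\rfloor$ and $d\le H/8$ in Lemma 2. For $H\ge32$ we have $\eta\le1/100$ and $a+d+2\le H/2$. Lemma 1 gives
$$T^\star(n,H)\ge\big\lfloor(\sigma/32)^2\,2^{2(a-1)2^d}\big\rfloor\ge2^{2^dH/4}$$
for large $H$, since $2(a-1)\ge H/2-4$. This proves part 1. For part 2, take $d=\lfloor H/8\rfloor$, so that $5+2d\le H\le n$ and $2^dH/4\ge2^{H/8}$.

For part 3, take $d=\lfloor H/2\rfloor-3$ in Lemma 3. The network has at most $\exp_2(H/2)$ states, and $D+2\le H/2$. Lemma 1 gives
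$$T^\star(n,H)\ge\big\lfloor(\sigma/32)^2\exp\big(2\exp(2^d/13)\big)\big\rfloor\ge\exp_3(H/3)$$
for large $H$. $\square$
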